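# A SHORT PROOF OF SIGNED SUPPORT RECOVERY FOR THE SEMIDEFINITE RELAXATION OF SPARSE PCA

Claude

*Autonomous unpublished manuscript*

Consider $n$ Gaussian samples in dimension $p$ whose covariance has a $k$-sparse spike. Amini and Wainwright proved that the semidefinite relaxation of sparse principal component analysis has a rank-one solution when $n\gtrsim k^2\log p$, and that a rank-one solution, if one exists, has the correct signed support when $n\gtrsim k\log p$. We give a short and self-contained proof of both statements. It rests on one direct comparison of objective values, and its only concentration inequalities are the tail bounds for a single Gaussian and a single $\chi^2$ variable. The proof does not need the assumption $k=\mathcal O(\log p)$, which those authors expected to be removable, nor their additional conditions on the base covariance.

**1. Introduction.** When the dimension $p$ is comparable to the sample size $n$, the leading eigenvector of a sample covariance matrix can be inconsistent, and sparsity is a standard remedy [3]. Searching over sparse directions is a combinatorial problem, for which d'Aspremont et al. [2] proposed a semidefinite programming (SDP) relaxation.

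The main theorem of Amini and Wainwright ([1], Theorem 2) describes when this relaxation recovers the signs and support of a $k$-sparse spike. Assuming $k=\mathcal O(\log p)$, it states that (a) the SDP has a rank-one solution once $n/[k^2\log(p-k)]$ exceeds a constant, and that (b) a rank-one solution has the correct signed support once $n/[k\log(p-k)]$ exceeds a constant. Nearly all of the work lies in part (b), whose proof builds a dual sign matrix block by block. It calls on an $\ell_\infty$ perturbation bound for eigenvectors, covering arguments for mixed norms of Wishart matrices, the Gordon–Slepian inequality, concentration of Lipschitz functions and a two-parameter discretization.

Later work has clarified the scaling in part (a). Vu et al. [10] bound the estimation error of the SDP by a short argument (see also [5], Appendix B), but such a bound determines neither the rank nor the support of the solution. Lei and Vu [6] prove support recovery for much more general covariances and unrestricted $k$. They use a primal–dual construction with a smaller penalty, and require $n\gtrsim k^2\log p$. In the other direction, Krauthgamer, Nadler and Vilenchik [4] exhibit regimes with $k\gtrsim\sqrt n$ in which the constrained form of the SDP has no rank-one solution. For part (b), we know of no proof other than the original one.

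In this paper, we prove part (b) without constructing dual variables. On a rank-one matrix $zz^T$, the penalty is a multiple of $\|z\|_1^2$. Splitting $z$ into its parts on and off the true support expands this square into three terms. The first shrinks the spike, the second absorbs the noise that couples the two sets of coordinates, and the third absorbs the noise off the support. Because the second term is kept intact, the coupling has to be controlled entrywise along one vector only, and there it is conditionally Gaussian.

Several ingredients are borrowed. The candidate solution, the decomposition of a vector along it and the block-diagonal comparison for part (a) come from [1]. Lemma 3 uses Maurey's sampling method [9] as in Oliveira's transfer principle ([7], Lemma 5.1). In Lemma 4, conditioning on the relevant variables is familiar from the analysis of the Lasso [11], and the rotational symmetry of sample eigenvectors appears in Paul [8] and is used for support recovery in [4], Section 4. We prove everything that we need from these sources.

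Section 2 states the theorem, Section 3 proves part (b) and Section 4 compares the argument with the original. The $\chi^2$ bound and the brief deduction of part (a) are in the appendices.

1.1. *Notation.* We write $e_1,\dots,e_p$ for the standard basis of $\mathbb R^p$. For an index set $S$, the vector $z_S\in\mathbb R^p$ agrees with $z$ on $S$ and vanishes elsewhere, and $\mathbb R^S$ is the space of vectors supported on $S$. The principal submatrix $A_{SS}$ is regarded as an operator on $\mathbb R^S$. The spectral norm is $\|\cdot\|_{2,2}$. Signs are taken entrywise, with $\operatorname{sign}(0)=0$.

**2. Main result and consequences.** Let $1\le k<p$ and $S=\{1,\dots,k\}$. The spike $z^*$ has entries $\pm1/\sqrt k$ on $S$ and vanishes on $S^c$. For $\beta>0$, the population covariance is

$$
\Sigma=\beta z^*z^{*T}+\Gamma,\qquad \Gamma=\begin{bmatrix}I_k&0\\0&\Gamma_{p-k}\end{bmatrix},\qquad 0\preceq\Gamma_{p-k}\preceq I_{p-k}. \tag{1}
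$$

The data matrix $X\in\mathbb R^{n\times p}$ has i.i.d. $N(0,\Sigma)$ rows. Put $\widehat\Sigma=X^TX/n$ and $\Delta=\widehat\Sigma-\Sigma$. With the regularization parameter $\rho=\beta/(2k)$ of [1], the SDP is

$$
\max_{Z\succeq0,\ \operatorname{tr}Z=1}f(Z),\qquad f(Z):=\operatorname{tr}(\widehat\Sigma Z)-\rho\sum_{i,j}|Z_{ij}|. \tag{2}
$$

A matrix $zz^T$ determines $z$ only up to a global sign, so we say that it has the *correct signed support* if $\operatorname{sign}(z)=\pm\operatorname{sign}(z^*)$.

THEOREM 1 (SDP recovery at every sparsity level). *In model (1), let $\kappa=\beta/(1+\beta)$ and $\theta=10^5/\kappa^2$.*

(a) *If $n\ge\theta k^2\log p$, then with probability at least $1-8/p$ the SDP (2) has a unique solution, which has rank one and the correct signed support.*

(b) *If $n\ge\theta k\log p$, then with probability at least $1-4/p$ every rank-one solution of (2) has the correct signed support.*

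REMARKS. Theorem 2 of [1] follows with $\theta_{\mathrm{wr}}=\theta_{\mathrm{crit}}=2\theta$. Indeed, $\log p\le2\log(p-k)$ whenever $k\le p-\sqrt p$, and this holds for large $p$ if $k=\mathcal O(\log p)$. Theorem 1 also covers the linear sparsity $k=0.1p$ used in the simulations of [1].

Beyond (1), the original theorem assumes that $\sqrt{\Gamma_{p-k}}$ has bounded $\ell_\infty$-operator norm and that the spectrum of $\Gamma_{p-k}$ has width at most $\beta/8$. Neither assumption is needed here. We have not tried to optimize the numerical constant in $\theta$.

**3. Proof of Theorem 1(b).** If $zz^T$ solves (2), then it is in particular optimal among feasible matrices of rank one. Thus $z$ maximizes

$$
F(z):=f(zz^T)=z^T\widehat\Sigma z-\rho\|z\|_1^2
$$

over the unit sphere. It is therefore enough to identify the maximizers of $F$.

3.1. *The candidate and the proof outline.* On vectors with the sign pattern of $z^*$, the function $F$ equals the quadratic form of

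$$
M:=\widehat\Sigma-\tfrac\beta2z^*z^{*T}=\Gamma+\tfrac\beta2z^*z^{*T}+\Delta .
$$

Let $\lambda$ be the largest eigenvalue of $M_{SS}$, and define the subspace and event

$$
V:=\{y\in\mathbb R^S: y\perp z^*\},\qquad \mathbb A:=\{\|\Delta_{SS}\|_{2,2}\le\beta/8\}.
$$

On $\mathbb A$ we have

$$
\lambda\ge z^{*T}Mz^*\ge1+\tfrac{3\beta}8,\qquad y^TMy\le\bigl(1+\tfrac\beta8\bigr)\|y\|_2^2\quad\text{for all }y\in V. \tag{3}
$$

The eigenspace of $\lambda$ therefore meets $V$ only at zero. Since $V$ has codimension one in $\mathbb R^S$, the eigenvalue $\lambda$ is simple and has a unique unit eigenvector $\widehat z\in\mathbb R^S$ with $\langle\widehat z,z^*\rangle>0$. Off $\mathbb A$, set $\widehat z=z^*$. Note that $\widehat z$ depends only on the columns of $X$ indexed by $S$. Finally, put

$$
g:=(\widehat\Sigma\widehat z)_{S^c}=(M\widehat z)_{S^c}.
$$

Lemma 2 gives three conditions under which $\pm\widehat z$ are the only maximizers of $F$. Lemmas 3 and 4 show that these conditions hold with high probability.

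3.2. *Deterministic conditions on the noise.* This step makes no use of the sampling model.

LEMMA 2 (Global optimality). *Suppose that*

$$
|z^T\Delta z|\le\tfrac\beta8\|z\|_2^2+\rho\|z_{S^c}\|_1^2\qquad\text{for all }z\in\mathbb R^p, \tag{4}
$$

*so that in particular $\mathbb A$ holds, and that*

$$
\|\widehat z-z^*\|_\infty\le\frac1{2\sqrt k},\qquad \|g\|_\infty\le\frac{\beta}{4\sqrt k}. \tag{5}
$$

*Then $\operatorname{sign}(\widehat z)=\operatorname{sign}(z^*)$, $F(\widehat z)=\lambda$, and $F(z)<\lambda$ for every unit vector $z\ne\pm\widehat z$.*

PROOF. The first bound in (5) gives the sign pattern, and hence $F(\widehat z)=\widehat z^TM\widehat z=\lambda$. It also gives $\|\widehat z\|_\infty\le2/\sqrt k$ and $\|\widehat z-z^*\|_2\le1/2$.

Let $z$ be a unit vector, and set $u=z_S$ and $v=z_{S^c}$. We expand $\|z\|_1^2=(\|u\|_1+\|v\|_1)^2$ and use $\rho\|u\|_1^2\ge\frac\beta2\langle z,z^*\rangle^2$ to get

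$$
F(z)\le z^TMz-2\rho\|u\|_1\|v\|_1-\rho\|v\|_1^2 .
$$

Now write $z=\mu\widehat z+h$ with $h\perp\widehat z$. Since $h_{S^c}=v$ and $M\widehat z=\lambda\widehat z+g$, this inequality becomes

$$
F(z)\le\lambda\mu^2+2\bigl[\mu\langle g,v\rangle-\rho\|u\|_1\|v\|_1\bigr]+\bigl[h^TMh-\rho\|v\|_1^2\bigr]. \tag{6}
$$

The first bracket is nonpositive, because $\mu=\langle\widehat z,u\rangle$ and so

$$
|\mu\langle g,v\rangle|\le\frac{2\|u\|_1}{\sqrt k}\cdot\frac{\beta\|v\|_1}{4\sqrt k}=\rho\|u\|_1\|v\|_1 .
$$

For the second bracket, note that $|\langle h,z^*\rangle|=|\langle h,z^*-\widehat z\rangle|\le\|h\|_2/2$. Together with $\Gamma\preceq I$ and (4), this gives

$$
h^TMh-\rho\|v\|_1^2\le\bigl(1+\tfrac\beta8+\tfrac\beta8\bigr)\|h\|_2^2 .
$$

Substituting into (6), and using $\mu^2=1-\|h\|_2^2$ and $\lambda\ge1+3\beta/8$, we obtain $F(z)\le\lambda-\frac\beta8\|h\|_2^2$. □

3.3. *Noise from Gaussian samples.* Throughout this subsection we assume the sample size of part (b), that is, $n\kappa^2\ge10^5k\log p$. For a fixed vector $y$ and $0<\tau\le1$, the $\chi^2$ tail bound (Appendix A) gives

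$$
\mathbb P\bigl[|y^T\Delta y|>\tau\beta\|y\|_2^2\bigr]\le2\exp(-n\kappa^2\tau^2/8). \tag{7}
$$

LEMMA 3 (Quadratic forms of the noise). *Condition (4) fails with probability at most $2/p$.*

PROOF. Set $\varepsilon=\beta/40$. Let $\mathcal Y$ be the set of sums of $k+1$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetitions allowed, so that $|\mathcal Y|\le(2p)^{k+1}\le p^{4k}$. By (7), outside an event of probability $2p^{4k}\exp(-n\kappa^2/12800)\le2/p$, we have

$$
|y^T\Delta y|\le\varepsilon\|y\|_2^2\qquad\text{for all }y\in\mathcal Y .
$$

Fix such a $\Delta$, and let $A$ be either of the matrices $\pm\Delta-\varepsilon I$. Then $y^TAy\le0$ on $\mathcal Y$. Since $(k+1)e_j\in\mathcal Y$, we also have $|\Delta_{jj}|\le\varepsilon$, and so $A_{jj}\ge-2\varepsilon$.

Given $z$ with $\|z\|_1=1$, draw $k+1$ independent vectors, each equal to $\operatorname{sign}(z_j)e_j$ with probability $|z_j|$. Each has mean $z$, and their sum $y$ lies in $\mathcal Y$. Averaging over these draws,

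$$
0\ge\frac{\mathbb E[y^TAy]}{k+1}=k\,z^TAz+\sum_j|z_j|A_{jj}\ge k\,z^TAz-2\varepsilon .
$$

By homogeneity, $|z^T\Delta z|\le\varepsilon\|z\|_2^2+(2\varepsilon/k)\|z\|_1^2$ for all $z$. Since $\|z\|_1^2\le2k\|z\|_2^2+2\|z_{S^c}\|_1^2$, the right-hand side is at most $5\varepsilon\|z\|_2^2+(4\varepsilon/k)\|z_{S^c}\|_1^2$. This implies (4). □

LEMMA 4 (Entrywise bounds). *The probability that $\mathbb A$ holds and (5) fails is at most $2/p$.*

PROOF. Let $\Pi$ be the orthogonal projection onto $V$. Write $\widehat z=az^*+r$ with $0<a\le1$ and $r\in V$, and put $b:=\Pi\widehat\Sigma z^*=\Pi Mz^*$. We first bound the entries of $g$ and $b$, and then compare $r$ with $b$.

Each of these entries has the form $\langle Xy,Xq\rangle/n$, with

$$
(y,q)=(e_j,\widehat z)\ \text{ for }g_j,\ j\in S^c,\qquad (y,q)=(\Pi e_j,z^*)\ \text{ for }b_j,\ j\in S .
$$

In both cases $Xy$ has i.i.d. centered Gaussian entries of variance at most one, and it is independent of $Xq$. For $g_j$, independence holds because column $j$ is independent of the columns in $S$. For $b_j$, it holds because $y^T\Sigma z^*=0$.

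Given $Xq$, the entry is thus a centered Gaussian with variance at most $\|Xq\|_2^2/n^2=q^T\widehat\Sigma q/n$. On $\mathbb A$ we have $q^T\widehat\Sigma q\le1+9\beta/8\le(1+\beta)^2$. With $t:=\beta/(12\sqrt k)$, the Gaussian tail bound, summed over the $p$ entries, gives

$$
\mathbb P[\mathbb A,\ \|g\|_\infty>t]+\mathbb P[\mathbb A,\ \|b\|_\infty>t]\le2p\exp\Bigl(-\frac{n\kappa^2}{288k}\Bigr)\le\frac2p. \tag{8}
$$

On $\mathbb A$, the eigenvector equation gives $\lambda\|r\|_2^2=r^TM\widehat z=a\langle r,b\rangle+r^TMr$. By (3) and the Cauchy–Schwarz inequality,

$$
\|r\|_2\le(4/\beta)\|b\|_2 . \tag{9}
$$

Symmetry turns this into an entrywise comparison. Independently of $X$, draw $O$ uniformly from the group of orthogonal matrices that fix $V^\perp$ pointwise. As $\Sigma$ acts as the identity on $V$, the matrix $XO^T$ has the same law as $X$. Replacing $X$ by $XO^T$ preserves $\mathbb A$, and it sends $M$ to $OMO^T$ and $(r,b)$ to $(Or,Ob)$. Given $X$, the vectors $Or$ and $Ob$ are uniform on the spheres in $V$ of radii $\|r\|_2$ and $\|b\|_2$. Hence (9) implies

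$$
\begin{aligned}
\mathbb P[\mathbb A,\ \|r\|_\infty>4t/\beta]&=\mathbb P[\mathbb A,\ \|Or\|_\infty>4t/\beta]\\
&\le\mathbb P[\mathbb A,\ \|Ob\|_\infty>t]=\mathbb P[\mathbb A,\ \|b\|_\infty>t].
\end{aligned}
$$

By (8), outside a subset of $\mathbb A$ of probability at most $2/p$, the event $\mathbb A$ therefore entails $\|g\|_\infty\le t$ and $\|r\|_\infty\le1/(3\sqrt k)$. In that case $1-a\le1-a^2=\|r\|_2^2\le1/9$. It follows that $\|\widehat z-z^*\|_\infty\le(\frac19+\frac13)/\sqrt k$, and (5) holds. □

Since (4) implies $\mathbb A$, Lemmas 3 and 4 show that (4) and (5) hold together with probability at least $1-4/p$. On this event, Lemma 2 shows that any rank-one solution of (2) equals $\widehat z\widehat z^T$ and has the correct signed support. This proves Theorem 1(b).

**4. Discussion.** Inequality (6) takes the place of the dual construction in [1] (Lemmas 5, 7 and 8 there). The sampling argument of Lemma 3 replaces Gaussian comparison, concentration of measure and discretization. Lemma 4 replaces the $\ell_\infty$ perturbation analysis and the mixed-norm estimates (Lemmas 6, 9–12, 15 and 16 there). A general base covariance needs no separate treatment.

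The comparison also explains why the restriction on $k$ disappears. The proof in [1] bounds $\|\Delta y\|_\infty$ uniformly over balls of vectors $y\in\mathbb R^S$. Those bounds need $n\gtrsim k^2$, which follows from $n\gtrsim k\log p$ only if $k=\mathcal O(\log p)$. Here entrywise control is required only in the directions $\widehat z$ and $z^*$.

Section 3 shows that the nonconvex estimator $\arg\max_{\|z\|_2=1}F(z)$ recovers the signed support from order $k\log p$ samples, with no rank hypothesis. As in [1], nothing is claimed about the existence of rank-one SDP solutions between the two sample sizes of Theorem 1. Lemma 2 applies to any symmetric noise matrix, whereas Lemma 4 relies on Gaussian symmetry. It would be useful to have an equally short substitute for it under sub-Gaussian sampling.

## APPENDIX A: TAIL BOUND FOR CHI-SQUARED VARIATES

For $0<s<1$, Chernoff's method applied to $\mathbb E e^{\gamma\chi_n^2}=(1-2\gamma)^{-n/2}$ gives

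$$
\mathbb P\bigl[\pm(\chi_n^2/n-1)>s\bigr]\le\exp\Bigl(-\frac n2\bigl[\pm s-\log(1\pm s)\bigr]\Bigr)\le\exp(-ns^2/8).
$$

For fixed $y$, the variable $y^T\Delta y$ has the law of $(y^T\Sigma y)(\chi_n^2/n-1)$, and $y^T\Sigma y\le(1+\beta)\|y\|_2^2$. Taking $s=\tau\kappa$ yields (7).

## APPENDIX B: PROOF OF THEOREM 1(A)

Now $n\kappa^2\ge10^5k^2\log p$. Apply (7) with $\tau=1/(2k)$ to the vectors $e_i\pm e_j$. Outside an event of probability $4p^2\exp(-n\kappa^2/(32k^2))\le4/p$, polarization gives

$$
|\Delta_{ij}|\le\frac\rho4\bigl(\|e_i+e_j\|_2^2+\|e_i-e_j\|_2^2\bigr)=\rho\qquad\text{for all }i,j .
$$

With probability at least $1-8/p$, this bound holds together with (4) and (5). On that event, let

$$
B:=\begin{bmatrix}M_{SS}&0\\0&\Gamma_{p-k}\end{bmatrix}.
$$

The entries of $\widehat\Sigma-B$ are $\pm\rho$ on $S\times S$ and $\Delta_{ij}$ elsewhere, so all are at most $\rho$ in absolute value. Since $\lambda>1$ and $\Gamma_{p-k}\preceq I$, the largest eigenvalue of $B$ is $\lambda$, and it is simple with eigenvector $\widehat z$. Every feasible $Z$ therefore satisfies

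$$
f(Z)\le\operatorname{tr}(BZ)\le\lambda=f(\widehat z\widehat z^T),
$$

and the second inequality is strict unless $Z=\widehat z\widehat z^T$. Thus $\widehat z\widehat z^T$ is the unique solution of (2). By Lemma 2, it has the correct signed support. □
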